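# Spend It All Today: Greedy Recommendations Are Nearly Optimal for Ex-Ante Incentive Compatible Exploration of Independent Options

Claude

*Autonomous unpublished manuscript*

# Abstract

A recommender learns the value of an option by giving it to a user, but users take part only if they expect to do as well as they would alone. I study how many users are needed to learn every option in the model of Green [2014]. Values are fixed and independently distributed, users commit to a recommendation before seeing it, and one option is best ex ante but may fall below the mean of the runner-up. The main result is that, for any number of options and any such priors with finite means, a policy that looks only one user ahead is within a factor of 5 of optimal. The optimum is determined up to the same factor by an explicit formula built from Pandora's box reservation values. An additive version of the bound has a sharp leading error term. For options that are orderable in Green's sense, I show that exploring in order need not be exactly optimal, but is asymptotically optimal whenever the number of users needed is large compared with the number of options. I also give a policy that explores a target option within a factor of 8 of the optimal expected time, with any number of dummy options available.

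# Chapter 1

## 1.1 Introduction

Many services choose on behalf of their customers. A wine club selects the bottles, a meal-kit company sets the menu, and a radio application picks the next song. Customers sign up because the service has watched earlier customers and knows things that they do not. To stay ahead, the service must sometimes send out an item that nobody has tried, even though a familiar item would probably be better received.

These two activities support each other. The more the service (the center) knows, the more its customers (the agents) gain from its ordinary recommendations, and the more experiments it can mix in without driving them away. Those experiments in turn add to what it knows. Knowledge behaves like capital that the center can reinvest.

Green [2014] turned this observation into an accounting system. Past exploration gives each agent a *surplus*, new exploration has a *cost*, and a policy is acceptable to agents exactly when no agent's cost exceeds their surplus. Green asked for the policy that explores every option with the fewest agents. The proposed answer was a greedy policy, under two hypotheses: that the options can be ranked in a strong sense, and that some optimal policy explores them in that order. Whether the second hypothesis follows from the first was left open, as was the case of general priors.

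There are good reasons to distrust greed here. The gains from different options overlap, so an attractive purchase today can spoil a better one tomorrow. Every loss also shrinks all later budgets, so small mistakes might compound.

I show that they do not. Suppose that there are $N$ options with fixed, independent values, under the assumptions in Chapter 2. Let $T^*$ be the optimal number of agents and $T_g$ the number used by a greedy policy. I define two quantities directly from the priors. The first, $D$, is one more than the number of agents needed to pay for the options' shortfalls in mean if the center already had its full surplus. The second, $\Lambda$, is the running time of a one-dimensional recursion built from the reservation values of Weitzman [1979]. With $L=\max\{\Lambda,\lceil N-1+D\rceil\}$, the main theorem is

$$L\;\le\;T^*\;\le\;T_g\;\le\;\min\Big\{5L,\;\;\Lambda+D\ln\frac{\Lambda}{D}+3D+4N\Big\}.$$

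So the greedy policy is always within a factor of 5 of optimal. When $T^*$ is much larger than $N+D$, both $T^*$ and $T_g$ equal $\Lambda$ to first order.

Chapter 2 defines the model. Chapter 3 proves the lower bounds and develops the main tool, which bounds the progress of every other policy by the greedy policy's current growth rate. Chapter 4 proves the theorem above, and Appendix B shows that its logarithmic term is sharp, including the coefficient.

Chapter 4 also takes up Green's question about order. For orderable options, the greedy in-order policy needs at most $\Lambda+3\sqrt{N\Lambda}+8N$ agents, with no hypothesis about optimal policies. Exact statements fail, however. There are orderable options that no optimal policy explores in order. Also, contrary to Green's Theorem 4.2.1, the greedy policy can lose a factor approaching 2 even when all options but the first are identically distributed.

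Chapter 5 treats Green's second objective, exploring one target option with the help of dummy options, and finds a policy within a factor of 8 of optimal. Chapter 6 lists questions that remain open.

## 1.2 Related Work

The model descends from Kremer et al. [2014], who found the optimal policy for two options. Their agents may disobey after hearing a recommendation. This *interim* constraint implies the ex-ante constraint used here, and the two coincide for two options [Green, 2014, Appendix A]. Under the interim constraint, Cohen and Mansour [2019] study optimal policies for several options when all but the first take values in $\{-1,+1\}$. For noisy rewards, Mansour et al. [2020] obtain optimal regret rates up to prior-dependent factors. Sellke and Slivkins [2021] determine the time needed to sample every option up to a polynomial, for independent priors with variances bounded below. Their algorithm already uses the fact that exploration compounds. The lower bounds below also hold under the interim constraint, but the upper bounds are proved only for the ex-ante one.

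Bahar et al. [2020] require each recommendation lottery to be as good as the default conditional on the center's history. That is also stronger than the constraint here, since it prevents one realization from subsidizing another.

The formula for $\Lambda$ uses Weitzman's solution of the Pandora's box problem, in the form given by Kleinberg et al. [2016]. Using a multiplier to turn an expected budget into inspection costs is standard; see, for example, Xie et al. [2024]. The score that the greedy policy maximizes has the form of the online knowledge gradient rule of Ryzhov et al. [2012], with the weight on information set by the incentive constraint.

Two ideas in the analysis are borrowed. Lemma 3.4.1 adapts the usual argument for greedy submodular maximization [Nemhauser et al., 1978; Golovin and Krause, 2011]. The division of agents into tight and slack follows the analysis of list scheduling by Graham [1966]. In those settings the available resources are given in advance. Demaine et al. [2018] do study purchases that raise future income, and give a greedy rule whose approximation ratio tends to 1 as the goal grows. Their incomes are deterministic and additive, so the overlap between gains that causes the difficulty here does not arise.

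# Chapter 2

## 2.1 Notation and Model

I use Green's model, except that priors need not be continuous and the center may randomize. I call its random inputs *coins*.

There are $N\ge2$ *options*, and $n=N-1$. Their *values* $X_1,\dots,X_N$ are independent, are drawn once, and have finite means $\mu_1>\mu_2\ge\dots\ge\mu_N$. Throughout I assume

$$P(X_1<\mu_2)>0,$$

which for continuous priors is Green's necessary condition for any exploration beyond option 1.

Agents arrive one at a time. A *policy* chooses an option $A_t$ for agent $t$ from the history and the coins, and then observes $X_{A_t}$. The first agent to receive an option *explores* it. A policy is *ex-ante incentive compatible* (IC) if

$$E[X_{A_t}]\ge\mu_1\quad\text{for all }t. \qquad\text{(IC condition)}$$

In particular, agent 1 explores option 1. The *time* of a policy is the least $T$ such that the first $T$ agents explore all options almost surely. Let $T^*$ be the least time of any IC policy. Write

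$$M=\max_iX_i,\qquad S^*=E[M]-\mu_1>0,\qquad D=1+\frac{\sum_{i\ge2}(\mu_1-\mu_i)}{S^*},\qquad g_i(v)=E[(X_i-v)^+].$$

One fact is used repeatedly: until option $i$ is explored, nothing that happens depends on $X_i$. Call a random choice $I\in\{2,\dots,N\}\cup\{\emptyset\}$ *blind* if, for each $i$, the event $\{I=i\}$ is determined by the coins and the values other than $X_i$. The option explored by a given agent after the first is a blind choice, where $\emptyset$ means that the agent does not explore.

I write $E[Y;A]$ for $E[Y\mathbf 1_A]$, and $E_I[Y]$ for $E[Y;I\ne\emptyset]$. By independence, a blind choice satisfies $E_I[X_I]=E_I[\mu_I]$.

# Chapter 3

## 3.1 Example of Compounding

Suppose that $X_1=x$ with probability $1-\varepsilon$ and $X_1=y$ otherwise, where $y<\mu_2<x$. Hold the other priors fixed and let $\varepsilon$ be small. When $X_1=y$, agent 2 is glad to explore, and this creates a surplus of order $\varepsilon$. Green's general bound (Theorem 3.4.6 there) spends this fixed amount on each agent, and so is of order $1/\varepsilon$.

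Reinvestment does much better. When $X_1=x$, exploring option $i$ costs one agent $x-\mu_i$ and benefits each later agent by $g_i(x)$. Let $r^*=\max_{i\ge2}g_i(x)/(x-\mu_i)$, and suppose that $r^*>0$. Each agent can multiply the surplus by about $1+r^*$, which suggests a time near $\ln(1/\varepsilon)/\ln(1+r^*)$. Section 4.1 confirms this. For general priors the best available return keeps changing, and depends on what was bought before. The rest of this chapter deals with that.

## 3.2 Greedy Policies

Let $V_t$ be the best value seen before agent $t\ge2$, and let $S_t=E[V_t]-\mu_1$ be that agent's *surplus*. A *move* for agent $t$ uses the history and coins to choose either an unexplored option $J$, or $J=\emptyset$, in which case the best explored option is recommended. Following Green, define

$$\mathrm{Gain}=E_J[g_J(V_t)]=S_{t+1}-S_t,\qquad \mathrm{Cost}=E_J[V_t-\mu_J].$$

The agent's expected utility is $\mu_1+S_t-\mathrm{Cost}$, so the move is IC exactly when $\mathrm{Cost}\le S_t$. Call the agent *tight* if equality holds and *slack* otherwise.

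A policy is *greedy* if every agent $t\ge2$ receives an IC move of maximum gain, and every slack agent explores whenever an unexplored option remains. The second requirement only breaks ties.

**Lemma 3.2.1.** *Greedy policies exist. For each greedy policy there are numbers $\lambda_t\ge0$ such that agent $t$ almost surely receives a choice maximizing the score*

$$g_i(V_t)-\lambda_t(V_t-\mu_i)$$

*over the unexplored options $i$ and $\emptyset$, which has score $0$. If $\lambda_t>0$, agent $t$ is tight. Also, $S_3>0$.*

The proof is a routine multiplier argument, given in Appendix A.

## 3.3 Price/Frontier Abstraction

The cost of exploring an option depends on what was explored earlier. For lower bounds I replace it with a *price* that depends only on $X_1$:

$$p_i=(X_1-\mu_i)^+,\qquad i\ge2.$$

A *procedure* $\sigma$ starts out knowing $X_1$ and explores further options one at a time, adaptively and with no incentive constraint, until it chooses to stop. Let $S(\sigma)$ be the expectation of the best value it sees, minus $\mu_1$. Let $\mathrm{Price}(\sigma)$ be the expected total price of the options it explores.

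For $\lambda\ge0$, define the *reservation value* $z_i$ by $g_i(z_i)=\lambda p_i$, with $z_i=\infty$ if $\lambda p_i=0$. This is a function of $X_1$. Put

$$\Pi(\lambda)=E\Big[\max\Big\{X_1,\ \max_{i\ge2}\min(X_i,z_i)\Big\}\Big]-\mu_1.$$

I use one outside result, applied conditionally on $X_1$.

**Theorem 3.3.1** (Weitzman [1979]; see also Kleinberg et al. [2016])**.** *The maximum of $S(\sigma)-\lambda\,\mathrm{Price}(\sigma)$ over all procedures is $\Pi(\lambda)$. It is attained by exploring in non-increasing order of $z_i$, with ties broken arbitrarily, for as long as the best value seen is below the next reservation value.*

Define

$$G(c)=\inf_{\lambda\ge0}\big(\Pi(\lambda)+\lambda c\big),\qquad c\ge0. \qquad\text{(frontier)}$$

The function $G$ is non-decreasing, and every procedure satisfies $S(\sigma)\le G(\mathrm{Price}(\sigma))\le\Pi(0)=S^*$. Exploring option 2 when it is free shows that $G(0)>0$. Exploring everything shows that $G(c)=S^*$ for $c\ge\sum_iE[p_i]$.

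Now imagine a center whose past spending is always rearranged so as to lie on the frontier. Its total spending and its time would be

$$c_1=0,\qquad c_{k+1}=c_k+G(c_k),\qquad \Lambda=\min\Big\{k:\ c_k\ge\sum_{i\ge2}E[p_i]\Big\}. \qquad\text{(benchmark)}$$

Since $\sum_iE[p_i]\ge(D-1)S^*$ and $c_k\le(k-1)S^*$, we have

$$\Lambda\ge D\qquad\text{and}\qquad c_{\Lambda+j}\ge(D-1+j)S^*\quad\text{for }j\ge0. \tag{1}$$

**Lemma 3.3.2.** *Fix an IC policy, and let $q_k$ be the expected total price of the options explored by its first $k$ agents. For each $k\ge1$ there is a procedure $\sigma$ that explores at most $k$ options besides option 1 and satisfies $\mathrm{Price}(\sigma)=q_k$ and $q_{k+1}-q_k\le S(\sigma)$.*

*Proof.* Let $I$ be the option explored by agent $k+1$. Let $\sigma$ copy the first $k$ agents, and then also explore $I$ if $I\neq\emptyset$ and $p_I=0$. Let $W$ be the best value that $\sigma$ sees, and let $A=\{I\ne\emptyset,\ p_I>0\}$.

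Outside $A$, agent $k+1$ receives at most $W$. On $A$, blindness gives

$$E[X_I;A]=E[X_1-p_I;A]\le E[W;A]-(q_{k+1}-q_k).$$

So the IC condition implies $\mu_1\le E[W]-(q_{k+1}-q_k)$. □

**Theorem 3.3.3.** *$T^*\ge\Lambda$ and $T^*\ge n+D$. If an IC policy has time exactly $n+D$, then each of its first $n+D$ agents almost surely either explores or receives $M$.*

*Proof.* By Lemma 3.3.2, $q_{k+1}\le q_k+G(q_k)$. Since $q_1=0$, induction gives $q_k\le c_k$. A policy with time $T$ has $q_T=\sum_iE[p_i]$, so $T\ge\Lambda$.

Of the first $T$ agents, $N$ explore and the others receive at most $M$. Summing their IC conditions gives

$$T\mu_1\le\sum_i\mu_i+(T-N)(\mu_1+S^*).$$

This rearranges to $T\ge n+D$, and equality requires all of the other agents to receive $M$. □

## 3.4 Growth under a Greedy Policy

From now on $V_t$ and $S_t$ refer to a fixed greedy policy, whose time is $T_g$. For $t\ge3$, define its *growth rate* $r_t$ by $S_{t+1}=(1+r_t)S_t$, and put $\rho_t=r_t/(1+r_t)$.

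The greedy policy is always free to imitate a single step of any other policy, by simulating whatever information it lacks. Its growth rate therefore limits how good that step can be.

**Lemma 3.4.1.** *For every $t\ge3$ and every blind choice $I$,*

$$E_I[(X_I-V_t)^+]\le r_t\max\{S_t,\ E_I[V_t-X_I]\}.$$

*Proof.* Consider the following move for agent $t$. Draw a sample from the conditional distribution of $I$ given the greedy history. If the sample is an unexplored option, explore it. Otherwise choose $\emptyset$.

The history and the sample have the same joint law as the history and $I$. Let $B_i$ be the event that $I=i$ and that the greedy policy has not explored $i$ before agent $t$. Both $B_i$, and the value of $V_t$ on $B_i$, are determined without $X_i$. So the move has

$$\mathrm{Gain}=\sum_iE[(X_i-V_t)^+;B_i],\qquad \mathrm{Cost}=\sum_iE[V_t-X_i;B_i].$$

If $i$ has already been explored, then $X_i\le V_t$. Hence $\mathrm{Gain}=E_I[(X_I-V_t)^+]$ and $\mathrm{Cost}\le E_I[V_t-X_I]$.

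Make this move with probability $S_t/\max\{S_t,\mathrm{Cost}\}$, and otherwise choose $\emptyset$. The result is IC, so its gain is at most $r_tS_t$. □

**Corollary 3.4.2.** *For every $t\ge3$:*

*(a) $r_{t+1}\le r_t$.*

*(b) If $\sigma$ explores at most $h$ options besides option 1, then $S(\sigma)\le(1+hr_t)S_t+r_t\,\mathrm{Price}(\sigma)$.*

*(c) $G(c)\le(1+nr_t)S_t+r_tc$ for all $c\ge0$.*

*(d) $S^*\le(1+nr_t)S_t+r_t(D-1)S^*$.*

*Proof.* (a) Let $I$ be the greedy choice for agent $t+1$. Since $V_t\le V_{t+1}$, the left side of Lemma 3.4.1 is at least that agent's gain, $r_{t+1}S_{t+1}$. For the same reason, $E_I[V_t-X_I]$ is at most that agent's cost. So the right side is at most $r_tS_{t+1}$.

(b) Run $\sigma$ on the same values, and let $I_1,\dots,I_h$ be its successive choices, with $\emptyset$ after it stops. Then $S(\sigma)-S_t\le\sum_jE_{I_j}[(X_{I_j}-V_t)^+]$. For each of these choices $I$,

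$$E_I[V_t-X_I]=E_I[V_t-X_1]+E_I[X_1-\mu_I]\le S_t+E_I[p_I].$$

Apply Lemma 3.4.1 and sum over $j$.

(c) By (b) and Theorem 3.3.1, $\Pi(r_t)\le(1+nr_t)S_t$.

(d) Apply Lemma 3.4.1 to each constant choice $I=i$, for which $E[V_t-X_i]=S_t+\mu_1-\mu_i$. Then use $M-V_t\le\sum_{i\ge2}(X_i-V_t)^+$. □

I will compare step $k$ of a competitor with agent $t$ of the greedy policy. Usually both advance together, and the competitor's lead grows slightly. Occasionally the competitor is paused. Because growth rates only fall, one pause offsets the rate-dependent losses of many later steps.

**Lemma 3.4.3.** *Let $a,b\ge0$, and let $\ell,m\ge1$ be integers. Suppose that non-negative numbers $x(k,t)$ satisfy $x(1,3)=0$ and, for $1\le k\le\ell$ and $t\ge3$,*

$$x(k,t+1)\le(1-\rho_t)\,x(k,t), \qquad\text{(pause)}$$

$$x(k+1,t+1)\le x(k,t)+a+b\rho_t. \qquad\text{(advance)}$$

*Then $x(\ell+1,\ 3+\ell+\lceil\ell/m\rceil)\le a\ell+bm$.*

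*Proof.* Split $\ell$ advances into $\lceil\ell/m\rceil$ groups of at most $m$, and begin each group with one pause. I claim that $x(k,t)\le a(k-1)+bm$ between groups. This holds initially. After a pause at $t$, we have $x\le a(k-1)+bm-bm\rho_t$. By Corollary 3.4.2(a), the next $j\le m$ advances add at most $aj+bm\rho_t$, which restores the claim. □

Finally, there is only so much to spend.

**Lemma 3.4.4.** *At most $n$ of the agents $2,\dots,T_g$ are slack, and $\sum_{t\text{ tight}}S_t\le(n+D-1)S^*$. In particular, $T_g$ is finite.*

*Proof.* After $n$ slack agents nothing is left unexplored. A tight agent with choice $J$ has $S_t=E_J[V_t-X_J]\le E_J[M-X_J]$. Each option is explored at most once, so these bounds sum to at most $\sum_{i\ge2}E[M-X_i]=(n+D-1)S^*$. Finiteness follows because $S_t\ge S_3>0$ for $t\ge3$. □

# Chapter 4

In this chapter the center wants to explore all of the options. I first treat arbitrary priors, then improve the bound for orderable options, and finally show why the results cannot be made exact.

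## 4.1 Arbitrary Independent Priors

**Theorem 4.1.1.** *Under the assumptions of Chapter 2, let $L=\max\{\Lambda,\lceil n+D\rceil\}$. Every greedy policy satisfies*

$$L\le T^*\le T_g\le\min\Big\{5L,\ \ \Lambda+D\ln\frac\Lambda D+3D+4N\Big\}.$$

*Proof.* The lower bound is Theorem 3.3.3. The upper bound has two stages.

*Keeping up with the benchmark.* Let $x(k,t)=c_k/S_t$. The pause inequality holds with equality. By Corollary 3.4.2(c),

$$c_{k+1}\le(1+r_t)c_k+(1+nr_t)S_t.$$

Dividing by $S_{t+1}=(1+r_t)S_t$ gives the advance inequality with $a=1$ and $b=n$.

Apply Lemma 3.4.3 with $\ell=\Lambda$ and $m=\lceil\Lambda/D\rceil$. By (1), $m\le2\Lambda/D$ and $c_{\Lambda+1}\ge DS^*$. So the agent $t_0=3+\Lambda+\lceil\Lambda/m\rceil\le\Lambda+D+4$ satisfies

$$\frac{S^*}{S_{t_0}}\le\frac\Lambda D\Big(1+\frac{2n}D\Big). \tag{2}$$

*Finishing.* Dividing Corollary 3.4.2(d) by $S^*$ gives

$$1\le\frac{S_t}{S^*}+n\,\frac{S_{t+1}-S_t}{S^*}+(D-1)r_t.$$

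All three terms are non-negative, so the last may be replaced by $\min\{1,(D-1)r_t\}$. A minimum is at most any weighted average, so

$$\min\{1,(D-1)r_t\}\le\rho_t+(1-\rho_t)(D-1)r_t=D\rho_t\le D\ln\frac{S_{t+1}}{S_t}.$$

Sum over the tight agents $t\ge t_0$. By Lemma 3.4.4 and telescoping, there are at most

$$(n+D-1)+n+D\ln(S^*/S_{t_0})$$

of them. Adding at most $n$ slack agents and the $t_0-1$ earlier agents, and using (2), gives

$$T_g\le\Lambda+2D+3n+2+D\ln\Big[\frac\Lambda D\Big(1+\frac{2n}D\Big)\Big]. \tag{3}$$

Since $D\ln(1+2n/D)\le D+n$, the additive bound follows.

For the factor 5, put $y=D/L$. Then $\Lambda\le L$ and $n\le(1-y)L$, so the argument of the logarithm in (3) is at most $2/y^2$. Therefore

$$T_g\le L\Big(4+y\ln\frac{2}{ey^2}\Big)+2\le4.64L+2,$$

because the maximum of $y\ln(2/(ey^2))$ is $(2/e)^{3/2}<0.64$. As $n+D>2$, we have $L\ge3$, and so $4.64L+2<5L+1$. Both $T_g$ and $L$ are integers, so $T_g\le5L$. □

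**Corollary 4.1.2.** *Along any sequence of instances with $T^*/(N+D)\to\infty$, both $T^*/\Lambda$ and $T_g/T^*$ tend to $1$.*

*Proof.* The bound $T^*\le5L$ forces $\Lambda/(N+D)\to\infty$. Now use the additive bound. □

Return to the example of Section 3.1. At $\lambda=r^*$, every reservation value is at most $x$ when $X_1=x$. So $\Pi(r^*)=O(\varepsilon)$, and $G(c)\le O(\varepsilon)+r^*c$. Conversely, a procedure can explore option 2 when $X_1=y$, and explore the option attaining $r^*$ with a suitable probability when $X_1=x$. This gives $G(c)\ge\varepsilon(\mu_2-y)+r^*c$ for all $c$ below a positive constant. Hence $\Lambda=\ln(1/\varepsilon)/\ln(1+r^*)+O(1)$. Since $D$ is bounded,

$$T^*=\frac{\ln(1/\varepsilon)}{\ln(1+r^*)}+O\big(\ln\ln(1/\varepsilon)\big).$$

In general the logarithmic term in Theorem 4.1.1 cannot be reduced, even if the greedy policy is compared with $T^*$ in place of $\Lambda$. The following is proved in Appendix B.

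**Theorem 4.1.3.** *There is a sequence of instances with two-point priors along which $N/D\to0$, $T^*/D\to\infty$, and every greedy policy satisfies*

$$T_g\ge T^*+(1-o(1))\,D\ln(T^*/D).$$

## 4.2 Orderable Options

Green calls the options *orderable* if $g_2(v)\ge\dots\ge g_N(v)$ for all $v$. This is the increasing convex order. A policy explores *in order* if it never explores option $i+1$ before option $i$. For orderable options, the unexplored option with the lowest index has the highest gain and the lowest cost. So there is a greedy policy that explores in order (see Appendix A), and Green's gain-to-cost policy is one.

In this case $D$ disappears from the error term.

**Theorem 4.2.1.** *If the options are orderable, every greedy policy that explores in order satisfies*

$$\Lambda\le T^*\le T_g\le\Lambda+3\sqrt{N\Lambda}+8N.$$

*In particular, $T_g/T^*\to1$ along any sequence of orderable instances with $T^*/N\to\infty$.*

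*Proof.* Let $C_t=S_2+\dots+S_{t-1}$. The main step is to show that, for $t\ge3$ and $c\ge0$,

$$G(c)\le S_t+r_t(c-C_t)^++2nr_tS_t. \tag{4}$$

Let $M_i=\max(X_1,\dots,X_i)$, $\gamma_i=g_i(M_{i-1})$ and $\kappa_i=M_{i-1}-\mu_i$. Thus $\gamma_i$ and $\kappa_i$ are the conditional gain and cost of exploring option $i$ in order. As $i$ increases, $\gamma_i$ is non-increasing, while $\kappa_i$ and $p_i$ are non-decreasing. Also $\gamma_i\ge\max\{0,-\kappa_i\}$.

Fix $t$, and write $\lambda=\lambda_t$ and $\Delta=r_tS_t$. The reservation values are non-increasing in $i$, so the procedure in Theorem 3.3.1 can be taken to explore in order. Hence

$$\Pi(\lambda)\le E\sum_{i\ge2}(\gamma_i-\lambda p_i)^+.$$

Let $J$ be the first option not explored before agent $t$, or $\emptyset$ if there is none. By Lemma 3.2.1,

$$E_J[(\gamma_J-\lambda\kappa_J)^+]=\Delta-\lambda S_t,$$

and in particular $\lambda\le r_t$. In the sum bounding $\Pi(\lambda)$, the term of each unexplored option is at most the term of $J$. If $i$ is explored or $i=J$, then $\kappa_i\le p_i+V_t-X_1$, so

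$$(\gamma_i-\lambda p_i)^+\le(\gamma_i-\lambda\kappa_i)^++\lambda(V_t-X_1).$$

There are $n$ terms in all. It follows that

$$\Pi(\lambda)\le\sum_{\tau=2}^{t-1}w_\tau+n(\Delta-\lambda S_t)+n\lambda S_t=\sum_{\tau=2}^{t-1}w_\tau+n\Delta,$$

where $w_\tau=E_I[(\gamma_I-\lambda\kappa_I)^+]$ and $I$ is the choice for agent $\tau$. There are two cases.

*If $\lambda_\tau\ge\lambda$*, then agent $\tau$ explores only where $\gamma_I\ge\lambda\kappa_I$. Either $\lambda=0$ or the agent is tight, so $w_\tau=S_{\tau+1}-S_\tau-\lambda S_\tau$.

*If $\lambda_\tau<\lambda$*, then $-\kappa_I\le\gamma_I$ and $\lambda S_{\tau+1}\le\Delta$ give

$$w_\tau\le(1+\lambda)(S_{\tau+1}-S_\tau)\le S_{\tau+1}-S_\tau-\lambda S_\tau+\Delta.$$

The second case occurs at most $n$ times. If it occurs at all, then $\lambda>0$, so agent $t$ has cost $S_t>0$. With positive probability that agent therefore explores an option $i$ with $\gamma_i\ge\lambda\kappa_i>0$. On this event, every $j\le i$ and every $\tau$ in the second case satisfy

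$$\gamma_j-\lambda_\tau\kappa_j\ge\gamma_i-\lambda_\tau\kappa_i>0.$$

So all of these agents explored on this event, and there are only $n$ options for them to explore.

Summing gives $\Pi(\lambda)\le S_t-\lambda C_t+2n\Delta$. Since $\lambda\le r_t$, this proves (4).

Now let $x(k,t)=(c_k-C_t)^+/S_t$. The pause inequality holds because $C_t$ is non-decreasing. By (4),

$$c_{k+1}-C_{t+1}\le(1+r_t)(c_k-C_t)^++2nr_tS_t,$$

so the advance inequality holds with $a=0$ and $b=2n$. Take $\ell=\Lambda+2n-1$ and $t_0=3+\ell+\lceil\ell/m\rceil$. Lemma 3.4.4, inequality (1) and Lemma 3.4.3 give, in turn,

$$C_{T_g+1}\le(D-1+2n)S^*\le c_{\ell+1}\le C_{t_0}+2nmS_{t_0}\le C_{t_0+2nm}.$$

Since $C_t$ is strictly increasing for $t\ge3$, we get $T_g\le t_0+2nm-1$. Choosing $m=\lceil\sqrt{\ell/(2n)}\rceil$ yields

$$T_g\le\ell+2n+3+2\sqrt{2n\ell}\le\Lambda+2\sqrt{2n\Lambda}+8n+2,$$

which implies the stated bound. Finally, that bound shows that $T^*/N\to\infty$ forces $\Lambda/N\to\infty$. □

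## 4.3 Limits of Exact Optimality

Both examples in this section have continuous priors and deterministic optimal policies, so they lie within Green's original model. The first shows that orderability does not imply that some optimal policy explores in order.

**Theorem 4.3.1.** *Let $X_1\sim Unif(0,4)$, and let $X_2$ and $X_3$ have densities $2x$ and $2(1-x)$ on $[0,1]$. These options are orderable and $T^*=48$, but every IC policy that explores in order needs at least $49$ agents.*

*Proof.* The options are orderable because $X_2$ stochastically dominates $X_3$. The means are $2$, $\frac23$ and $\frac13$, and

$$S^*=\int_0^1\frac x4\big(1-x^2(2x-x^2)\big)\,dx=\frac1{15}.$$

So $D=46$, and $T^*\ge48$ by Theorem 3.3.3.

To attain this bound, let agents 2 and 3 explore option 2 and then option 3 when $X_1<\frac12$. Let them use the opposite order when $\frac12\le X_1<1$, and give them option 1 otherwise. Conditional on $X_1<1$, each expects $\frac12$, the same as from option 1. So both moves are IC, and afterwards the surplus is $\frac1{15}$.

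Next sweep option 2 across $X_1\in[1,4]$ from left to right, and then do the same for option 3, with each agent spending exactly $\frac1{15}$. The total cost is $\frac{11}8+\frac{13}8=3$, so this takes 45 agents. Each unit of length costs at least $\frac1{12}$. The one agent who ends the first sweep and begins the second therefore covers two intervals of length less than 1 at opposite ends of $[1,4]$, and these are disjoint.

Now suppose that an in-order IC policy has time 48. When $X_1<1$, any unexplored option has a positive chance of beating everything seen so far. By the equality case of Theorem 3.3.3, agents 2 and 3 must both explore almost surely on this event. So agent 3 receives option 3 there, and at most $X_1$ elsewhere. That agent's utility is at most $\mu_1-\frac14(\frac12-\frac13)$, a contradiction. □

The second example concerns Green's Theorem 4.2.1, which states that the greedy policy is optimal if the options are orderable and some optimal policy explores in order. Both hypotheses hold below, but the conclusion does not. An agent explores only one option in each realization, so a region that is postponed still needs $n$ agents, however cheap it is.

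**Theorem 4.3.2.** *Let $N\ge3$, $X_1\sim Unif(\frac1{8N},1)$ and $X_2,\dots,X_N\sim Unif(0,1)$. Then $T^*=N+1$, and this time is attained in order. Every greedy policy has $T_g\ge2N-1$.*

*Proof.* Here $\mu_1=\frac12+\frac1{16N}$. Split $(\frac34,1)$ into $N$ equal intervals $Q_2,\dots,Q_{N+1}$. Give agent $t$ option 1 if $X_1\in Q_t$. Otherwise give the next unexplored option, or option 2 if none is left. The recommendation depends only on $X_1$, so the agent expects at least $\frac12+\frac14\cdot\frac1{4N}=\mu_1$. At most one of these $N$ agents receives option 1, so everything is explored by agent $N+1$. Since $T^*\ge n+D>N$, this is optimal.

Under a greedy policy, each of the agents $2,\dots,N$ almost surely has an unexplored option of positive gain. Exploring in every realization would give utility $\frac12<\mu_1$, so $\lambda_t>0$ for each of them. As $v\to1$, the gain $g_i(v)$ tends to $0$ and the cost $v-\frac12$ does not. So none of these agents explores when $X_1$ is close enough to 1, and $N-1$ more agents are needed. □

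# Chapter 5

## 5.1 Setting

In this chapter the center cares about a single *target* option $j\ne1$. Let $Z(\pi)$ be the index of the agent who explores it under policy $\pi$. Green showed that introducing a *dummy* option with mean below $\mu_1$ can lower the optimal value of $E[Z]$, and left open what the optimal policy is.

Such dummies do not alter the IC condition and can always be ignored, so I count all available dummies among the $N$ options. There may be far more of them than could usefully be explored, so the bounds should not depend on $N$.

## 5.2 Dummies as Investment

The method of Chapter 3 can compare the greedy policy directly with the first $h$ agents of any competitor.

**Lemma 5.2.1.** *For every IC policy and every $h\ge1$, the expected total price paid by the first $h$ agents satisfies $q_h\le(2h-1)S_{2h+1}$, where $S_t$ is the surplus of a greedy policy.*

*Proof.* The case $h=1$ is trivial. Otherwise let $x(k,t)=q_k/S_t$. For $k<h$, Lemma 3.3.2 and Corollary 3.4.2(b) give $q_{k+1}\le(1+r_t)q_k+(1+hr_t)S_t$. Apply Lemma 3.4.3 with $a=1$, $b=h$, $\ell=h-1$ and $m=1$. □

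So the center can let half of the agents build surplus greedily, with no regard for the target, and let the other half spend that surplus on the target.

**Theorem 5.2.2.** *Under the assumptions of Chapter 2, for each target there is an IC policy $\pi^\circ$ such that, for every IC policy $\pi$ and every integer $h\ge1$,*

$$P\big(Z(\pi^\circ)\le8h\big)\ge P\big(Z(\pi)\le h\big).$$

*In particular, $\pi^\circ$ is within a factor of $8$ of optimal both in expectation and in the worst case.*

*Proof.* After agent 1, let $U\sim Unif(0,1)$ be the quantile of $X_1$, using a coin to split atoms. The target's price $p_j$ is a non-decreasing function of $U$.

For $t\ge2$, agent $2t-2$ plays the part of greedy agent $t$, using only the reports of agent 1 and the earlier even agents. These recommendations are IC.

Agent $2t-1$ receives the target when $U\in Q_t=(a_{t-1},a_t]$, and otherwise receives an option of value $V_{t+1}$. Here $a_1=0$, and $a_t\le1$ is as large as possible subject to

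$$E[V_{t+1}-X_1+p_j;\ U\in Q_t]\le S_{t+1}.$$

This is IC, because $X_j$ is independent of $U$ and $V_{t+1}-\mu_j\le V_{t+1}-X_1+p_j$. By agent $8h-1$, the target has been explored with probability at least $a_{4h}$.

If $a_{4h}=1$, the claimed inequality holds. Otherwise, by continuity, the constraint is an equality for every $t\le4h$. So for $2h\le t\le4h$,

$$E[p_j;\ U\in Q_t]=E[V_{t+1}-X_1;\ U\notin Q_t]\ge S_{2h+1}-E[V_{2h+1}-X_1;\ U\in Q_t].$$

These $2h+1$ intervals are disjoint. Summing and using Lemma 5.2.1 for $\pi$ gives

$$E[p_j;\ U\le a_{4h}]\ge2hS_{2h+1}>q_h\ge E[p_j;\ Z(\pi)\le h].$$

Among events of probability at least $a_{4h}$, the event $\{U\le a_{4h}\}$ minimizes the integral of $p_j$. Hence $P(Z(\pi)\le h)<a_{4h}$, as required.

The worst-case claim is immediate. For expectations,

$$E[Z(\pi^\circ)]\le8\sum_{h\ge0}P(Z(\pi^\circ)>8h)\le8\sum_{h\ge0}P(Z(\pi)>h)=8E[Z(\pi)].\qquad\square$$

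# Chapter 6

## 6.1 Future Work

The worst-case ratio $T_g/T^*$ lies between 2 and 5, and I have not determined it. Nor do I know whether the term $\sqrt{N\Lambda}$ in Theorem 4.2.1 is needed. Theorem 4.3.2 shows only that an error of order $N$ is unavoidable.

The proofs rely on information having diminishing returns, which here follows from independence and from each value being revealed in a single trial. With noisy feedback or correlated options, several observations can be valuable together although each is worthless alone, and a policy would have to look further ahead. Under the interim constraint there is a separate budget for every pair of options. It would be interesting to know whether a single growth rate still controls the speed of exploration in either setting.

# Appendix A

*Proof of Lemma 3.2.1.* Proceed by induction on $t$. Let $\varphi(\lambda)$ be $\lambda S_t$ plus the expected maximum score when the multiplier is $\lambda$. This function is finite and convex.

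It also tends to infinity as $\lambda\to\infty$. For $t=2$ this holds because $\varphi(\lambda)\ge\lambda E[(\mu_2-X_1)^+]$. For $t\ge3$ it holds because $S_t\ge S_3>0$: agent 2 could have explored option 2 on $\{X_1<\mu_2\}$, at negative cost and positive gain.

Let $\lambda_t$ minimize $\varphi$ on $[0,\infty)$. Every IC move satisfies

$$\mathrm{Gain}\le\mathrm{Gain}+\lambda_t(S_t-\mathrm{Cost})\le\varphi(\lambda_t).$$

Equality holds throughout exactly when the move almost surely maximizes the score and $\lambda_t(S_t-\mathrm{Cost})=0$. It remains to find such a move that is either tight or explores whenever possible.

Let $c^-$ and $c^+$ be the costs of the moves that always select the cheapest and the most expensive maximizer, respectively, where $\emptyset$ costs $0$. By dominated convergence, the right and left derivatives of $\varphi$ at $\lambda_t$ are $S_t-c^-$ and $S_t-c^+$. So $c^-\le S_t$, and $c^+\ge S_t$ if $\lambda_t>0$.

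If $c^+\ge S_t$, a mixture of the two moves is tight. Otherwise $\lambda_t=0$. In that case, exploring an option of largest gain whenever one remains maximizes the score, and costs at most $c^+<S_t$. □

For orderable options, allowing only $\emptyset$ and the next option in order leaves $\varphi$ unchanged on $[0,\infty)$. The same argument then gives a greedy policy that explores in order.

# Appendix B

*Proof of Theorem 4.1.3.* The idea is to pair each useful option with a decoy, which offers a slightly better return but only a small part of the gain.

Fix an integer $K\ge3$. Let $H$ be large, and put $\varepsilon=H^{-2}$. Until the last paragraph, asymptotic notation refers to $H\to\infty$ with $K$ fixed.

Let $X_1=1$ with probability $1-\varepsilon$ and $X_1=1-1/\varepsilon$ otherwise, so that $\mu_1=0$. An option with *height* $v$ and *fee* $f$ equals $v$ with probability $1-\varepsilon$, and otherwise takes the negative value that makes its mean $-fH$. Put $h_k=K^{3k}$, $d_0=1$ and $d_k=h_k/k$. For each $k=1,\dots,K$ there are two options:

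- *main option* $k$, with height $h_k$ and fee $kh_k$;
- *decoy* $k$, with height $d_k$ and fee $k(d_k-d_{k-1})$.

For large $H$ the assumptions of Chapter 2 hold, and $S^*=h_K+o(1)$. The main fees sum to between $Kh_K$ and $(K+1)h_K$, and the decoy fees sum to at most $2h_K$. Therefore

$$K-o(1)\le D/H\le K+3+o(1).$$

Write $A=\sum_{k=1}^Kk\ln(K^3)$.

*A fast policy.* Agent 2 explores main option 1 when $X_1\ne1$. After that, the center sweeps each main option in turn across all realizations, ordered by a uniform coin, as quickly as the surplus allows.

When a fraction $u$ of sweep $k$ is complete, the surplus is $h_{k-1}+u(h_k-h_{k-1})+o(1)$. The cost per unit of $u$ is $kh_kH+O(1)$. So the sweep takes

$$(1+o(1))\int_0^1\frac{kh_kH\,du}{h_{k-1}+u(h_k-h_{k-1})}=(1+o(1))\frac{Hk\ln(K^3)}{1-K^{-3}}$$

agents. Sweeping the decoys afterwards takes at most $(2+o(1))H$ more. Since $A\le K^3-1$,

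$$T^*\le H(A+3+o(1)). \tag{5}$$

*The greedy ladder.* For $j\le K$, call decoy $j$ *rung* $j$. Call main option $K$ rung $K+1$, and put $d_{K+1}=h_K$. When the best known value is $d_{j-1}$, an option's gain-to-cost ratio is $(\beta+o(1))/H$, where $\beta=(v-d_{j-1})^+/f$.

For $j\le K$, rung $j$ has $\beta=\beta_j=1/j$. Every other option has a smaller value:

- a main option $k\ge j$ has $\beta<1/k$;
- main option $j-1$ has $\beta=(j-2)/(j-1)^2<1/j$;
- a decoy $k>j$ has $\beta\le1/(k(1-2K^{-3}))<1/(k-1)$;
- all remaining options have $\beta=0$.

At the value $d_K$, only rung $K+1$ has positive gain, with $\beta_{K+1}=(K-1)/K^2$. Let $\theta_j$ be the exact ratio of rung $j$ at the value $d_{j-1}$. For large $H$, it is strictly the best ratio at that value, and $\theta_1>\dots>\theta_{K+1}>0$.

Say that a realization is in *state* $j$ if $X_1=1$ and it has explored exactly rungs $1,\dots,j$, in order, finding each at its height. State $K+1$ is absorbing. All other realizations are *stray*.

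Greedy agent 2 explores whenever $X_1\ne1$, since every option then has a positive score. So negative costs total at most $1$ in magnitude for agent 2, and at most $\varepsilon$ for each later agent. The surplus is at most $h_K$, and exploring from any state costs at least $H$. Hence each agent explores with probability $O(1/H)$.

Let $t_0=2$, and for $j\ge1$ let $t_j$ be the first agent with $\lambda_t<\theta_j$. Such an agent exists, because $\lambda_t=0$ once everything is explored. By Lemma 3.2.1, agents before $t_j$ can explore only rung $j$ in state $j-1$, and explore nothing in higher states. Agent $t_j$ explores in every state below $j$. So those states have total probability $O(1/H)$ when that agent arrives, and this total never increases afterwards.

It follows that the probability of ever leaving state $j-1$ through an option other than rung $j$ is $O(1/H)$. Low values occur with probability $O(\varepsilon)$. So stray realizations always have probability $O(1/H)$.

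Let $u_t$ be the probability of state $j$ when agent $t$ arrives. By the above, $u_t=0$ at $t=t_{j-1}$, and $u_t=1-O(1/H)$ at $t=t_j$. In between, states above $j$ are empty. The fee of rung $j$ is $(d_j-d_{j-1})/\beta_j$, so for $\max\{3,t_{j-1}\}\le t<t_j$ the IC condition gives

$$u_{t+1}-u_t\le\frac{\beta_j}{H}\cdot\frac{d_{j-1}+u_t(d_j-d_{j-1})+O(1/H)}{d_j-d_{j-1}}.$$

Agent 2 contributes $O(1/H)$. Thus each later agent multiplies $d_{j-1}+u_t(d_j-d_{j-1})$ by at most $1+(1+o(1))\beta_j/H$, and

$$t_j-t_{j-1}\ge(1-o(1))\frac H{\beta_j}\ln\frac{d_j}{d_{j-1}}.$$

When agent $t_{K+1}$ arrives, most realizations have explored only rungs, so $T_g\ge t_{K+1}$. Sum over $j$, using $j\ln\frac j{j-1}\le2$ for $j\ge2$ and $1/\beta_{K+1}\ge K$. This gives

$$T_g\ge H(A-2K+K\ln K-o(1)). \tag{6}$$

Finally, let $K\to\infty$, taking $H$ sufficiently large for each $K$. Then $N/D\to0$ and $D=(1+o(1))KH$. By (5) and (6), $T_g-T^*\ge(1-o(1))D\ln K$. By (5), $T^*/D=O(K\ln K)$, so $\ln(T^*/D)\le(1+o(1))\ln K$. This proves the claimed inequality. Since $(T_g-T^*)/D\to\infty$, Theorem 4.1.1 also forces $T^*/D\to\infty$. □

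# Bibliography

Gal Bahar, Omer Ben-Porat, Kevin Leyton-Brown, and Moshe Tennenholtz. Fiduciary bandits. In *International Conference on Machine Learning*, 2020. arXiv:1905.07043.

Lee Cohen and Yishay Mansour. Optimal algorithm for Bayesian incentive-compatible exploration. In *ACM Conference on Economics and Computation*, pages 135–151, 2019.

Erik D. Demaine, Hiro Ito, Stefan Langerman, Jayson Lynch, Mikhail Rudoy, and Kai Xiao. Cookie Clicker, 2018. arXiv:1808.07540.

Daniel Golovin and Andreas Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

Ronald L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9):1563–1581, 1966.

Perry Green. *Good Advice Costs Nothing and it's Worth the Price: Incentive Compatible Recommendation Mechanisms for Exploring Unknown Options*. Bachelor's thesis, Harvard College, 2014.

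Robert Kleinberg, Bo Waggoner, and E. Glen Weyl. Descending price optimally coordinates search. In *ACM Conference on Economics and Computation*, 2016. arXiv:1603.07682.

Ilan Kremer, Yishay Mansour, and Motty Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 122(5):988–1012, 2014.

Yishay Mansour, Aleksandrs Slivkins, and Vasilis Syrgkanis. Bayesian incentive-compatible bandit exploration. *Operations Research*, 68(4):1132–1161, 2020.

George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

Ilya O. Ryzhov, Warren B. Powell, and Peter I. Frazier. The knowledge gradient algorithm for a general class of online learning problems. *Operations Research*, 60(1):180–195, 2012.

Mark Sellke and Aleksandrs Slivkins. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. In *ACM Conference on Economics and Computation*, 2021. arXiv:2002.00558.

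Martin L. Weitzman. Optimal search for the best alternative. *Econometrica*, 47(3):641–654, 1979.

Qian Xie, Raul Astudillo, Peter I. Frazier, Ziv Scully, and Alexander Terenin. Cost-aware Bayesian optimization via the Pandora's box Gittins index, 2024. arXiv:2406.20062.
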